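# Asynchronous Policy Iteration with Single-sided Updates Can Change Its Policy Ackermann-Many Times

Claude

*Autonomous unpublished manuscript*

## Abstract

The asynchronous single-sided policy iteration algorithm of Singh and Gullapalli [13] finds the optimal value function under every fair order of updates, provided its initial values do not overestimate. We ask how often its policy can change along the way, in exact arithmetic and under the worst order. There are two main answers. 1) For every discount factor in $(0,1)$, the number of changes can grow like Ackermann's function of the number of states. This happens with a single two-way decision and a constant action gap, and it survives constant perturbations of the payoffs and the nonzero transition probabilities. No local improvement rule that is always eventually optimal avoids it, even with memory and randomization. 2) If the actions at each state have distinct payoffs, then for all but countably many discount factors the number of changes is bounded uniformly over all orders. For rational problems with $m$ state-action pairs in which no two actions can tie, even in the limit, the worst case lies between levels $m-5$ and $m+2$ of the Ackermann hierarchy.

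**Keywords:** Markov Decision Problems, Asynchronous, Single-sided, Lower Bounds.

## 1 Introduction

Policy iteration (Howard [10]) and modified policy iteration (Puterman and Shin [11]) solve Markovian decision processes (MDPs) by alternating evaluation and improvement. Williams and Baird [15] allowed these steps to be taken one state and one action at a time, in any order. Singh and Gullapalli [13] weakened the initial condition needed for convergence by forbidding an evaluation to lower a value. Later work gave variants that converge from any initial condition (Bertsekas and Yu [2]) and rates under random sampling (Tian, Young and Sutton [14]). These results leave open how often the policy can change under an arbitrary order of updates.

With exact evaluation no policy is repeated, so the number of changes is at most exponential. Exponential growth does occur (Fearnley [5]), even in deterministic problems (Zhong and Ye [17]), and superpolynomial growth survives small perturbations (Christ and Yannakakis [3]). At a fixed discount factor, however, Howard's method is polynomial (Ye [16]). With partial evaluation, finely chosen payoffs can delay value iteration (Feinberg and Huang [6]), and two competing chains can flip a greedy action at every step (Schaul et al. [12]). The asynchronous Bellman–Ford algorithm can make exponentially many updates (see Bertsekas and Tsitsiklis [1]). All of these lower bounds are at most exponential in the size of the input.

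In this paper we show that the worst case for the algorithm of [13] is not primitive recursive, even among problems where the number of changes is bounded. The examples need no fine adjustment: a random walk on a path with three extra states suffices. The order of updates itself produces a near-tie of extraordinary precision. We also prove an upper bound that matches up to a constant number of levels of the Ackermann hierarchy.

The closest phenomenon we know is the rapidly growing density of the *fusible numbers* of Erickson, Nivasch and Xu [4], and their work suggested our approach. Fusible numbers are generated by an averaging operation that may reuse any earlier number. Our algorithm stores one number per state and overwrites it, so the construction is different.

## 2 Markovian Decision Processes

An MDP has a finite state set $X$, finite action sets $A(x)$, payoffs $R^a(x)$, transition probabilities $P^a(x,x')$, and a discount factor $0<\gamma<1$. Let $m$ be the number of state-action pairs. For $V\in\mathbb R^X$, write

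$$Q^V(x,a)=R^a(x)+\gamma\sum_{x'\in X}P^a(x,x')V(x').$$

The optimal value function $V^*$ is the unique solution of $V(x)=\max_a Q^V(x,a)$. At a state with only one action we omit the action from the notation. All norms are max-norms.

Let $f^{(i)}$ denote the $i$-fold iterate of $f$. The Ackermann hierarchy is defined on the positive integers by

$$F_1(i)=2i,\qquad F_{j+1}(i)=F_j^{(i)}(1).$$

Thus $F_2(i)=2^i$, and $F_3(i)$ is a tower of $i$ twos. The sequence $F_j(3)$ begins $6,8,16,65536$, continues with a tower of $65536$ twos, and eventually exceeds every primitive recursive function of $j$.

## 3 Policy Changes in Asynchronous Policy Iteration

### 3.1 Asynchronous Update Operators

Asynchronous single-sided policy iteration (ASPI) is the iteration $(V_{k+1},\pi_{k+1})=U_k(V_k,\pi_k)$, where each $U_k$ is of one of two kinds:

1. The evaluation operator $T_x$ replaces $V(x)$ by $\max\big(V(x),Q^V(x,\pi(x))\big)$.
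2. The improvement operator $L_x^a$ replaces $\pi(x)$ by $a$ if $Q^V(x,a)>Q^V(x,\pi(x))$.

We call $\{U_k\}$ a *schedule*. It is *fair* if every operator occurs infinitely often. If $V_0\le V^*$ and the schedule is fair, then $V_k\to V^*$ and $\pi_k$ is optimal for all large $k$ [13].[^1]

An *instance* is an MDP together with $(V_0,\pi_0)$. Its number of policy changes is

$$N=\sup_{\{U_k\}}\ \#\{k:\pi_{k+1}\ne\pi_k\}.$$

Every finite sequence of operators extends to a fair schedule, so restricting to fair schedules does not alter $N$.

Let $T_x^a$ replace $V(x)$ by $\max(V(x),Q^V(x,a))$. Let $\mathcal E$ be the closure of the set of value functions obtained from $V_0$ by finitely many operators $T_x^a$. Every $V_k$ lies in $\mathcal E$. Moreover,

$$\mathcal E\subseteq[-\Lambda,\Lambda]^X,\qquad \Lambda=\max\big(\|V_0\|,\ \|R\|/(1-\gamma)\big).$$

The *margin* of $V$ is the least value of $|Q^V(x,a)-Q^V(x,b)|$ over states $x$ and distinct $a,b\in A(x)$. An instance is *tie-free* if every $V\in\mathcal E$ has positive margin.

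### 3.2 Forks

Fix $0<p\le 1/2$. An *$(n,p)$-fork* is an MDP with states $1,\dots,n,y,z,s$, all payoffs at least $1$, and the following transitions.[^2]

- States $1,\dots,n$ form the *chain*. Each has one action, whose transitions stay in the chain. The probabilities $P(1,1)$, $P(j,j+1)$ and $P(j+1,j)$, for $1\le j<n$, are at least $p$. The others are arbitrary.
- State $y$ has one action. It moves to $y$ or to $n$, each with probability at least $p$.
- State $z$ has one action and is absorbing.
- State $s$ has two actions: $a$ leads to $y$, and $b$ leads to $z$.

A fork has $m=n+4$. Its *action gap* is $\Delta=Q^{V^*}(s,a)-Q^{V^*}(s,b)$. Forks are always started from $V_0=0$, with $\pi_0$ arbitrary. Throughout, we put

$$\mu=(1-\gamma)\gamma^2p^2<1/2.$$

### 3.3 Bounds on the Number of Changes

Two Lemmas connect the number of changes to near-ties.

**Lemma 1:** If every $V\in\mathcal E$ has margin at least $g>0$, then $N\le 2\Lambda|X|/g$.

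**Proof:** Values never fall, so $Q^{V_k}(x,\pi_k(x))$ is nondecreasing in $k$. It lies in $[-\Lambda,\Lambda]$, and it rises by at least $g$ whenever $\pi(x)$ changes.
Q.E.D.

**Lemma 2:** In a fork, freeze the values of the chain at nonnegative numbers and let $V(y)=V(z)=0$. Let $\bar Q_a$ and $\bar Q_b$ be the limits of $Q^V(s,a)$ and $Q^V(s,b)$ under repeated application of $T_y$ and $T_z$. Suppose that $|\bar Q_a-\bar Q_b|\le\mu^{2K}$. Then there are $K$ consecutive *stages*, each a finite run of $T_y$ or of $T_z$, such that the strictly better action at $s$ with respect to $V$ is $a$ after each odd stage and $b$ after each even stage.

**Proof:** Put $d_a=\bar Q_a-Q^V(s,a)$ and $d_b=\bar Q_b-Q^V(s,b)$. Initially both are at least $\gamma>\mu$. The operator $T_y$ multiplies $d_a$ by $\gamma P(y,y)$, and $T_z$ multiplies $d_b$ by $\gamma$. Both factors lie in $[\mu,1)$.

In stage $k$, apply $T_y$ if $k$ is odd and $T_z$ if $k$ is even, until the corresponding deficit is first at most $\mu^{2k}$. By induction, this deficit then exceeds $\mu^{2k+1}$, and the other one exceeds $\mu^{2k-1}$. The action just updated therefore leads by more than $\mu^{2k-1}-\mu^{2k}-\mu^{2K}\ge0$.
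Q.E.D.

**Theorem 1:** For every $\gamma\in(0,1)$ and $p\in(0,1/2]$ there is a $\tau\in(0,1)$ with the following property. For all integers $n\ge3$ and $i\ge1$, every $(n,p)$-fork with $0<\Delta\le\tau^i$ has

$$N\ge F_{n-1}(i).$$

**Proof:** Appendix A contains the details. The idea is to steer $V(n)$ very close to the value that makes $\bar Q_a=\bar Q_b$, and then to use Lemma 2. Bringing state $j$ to a target near its limit takes many updates of $j$. Before each of them we may leave a chosen error at state $j-1$, and that error corrects what remains of the miss at $j$. The precision available at state $j$ is thus an iterate of the precision available at state $j-1$, which is Ackermann's recursion.

**Corollary 1:** Let $n\ge3$. Consider any $(n,p)$-fork in which $R^a(s)$ is within $(1-\gamma)\tau^3/8$ of $2+\tau^3/2$, and every other payoff is within the same distance of $2$. Then $\Delta\ge\tau^3/4$ and $N\ge F_{n-1}(3)$.

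**Proof:** Whatever the transition probabilities, each optimal $Q$-value at $s$ is within $\tau^3/8$ of its value under the central payoffs. Hence $\tau^3/4\le\Delta\le3\tau^3/4$.
Q.E.D.

The tolerances in Corollary 1 do not depend on $n$. With nine states, its bound is already a tower of $65536$ twos.

One might try to avoid these changes by hysteresis or by a better way of breaking near-ties. To cover such proposals, define a *local rule* to be a procedure that runs separately at each state $x$ and is invoked in place of $L_x^a$. It knows $\gamma$ and the payoffs and transition probabilities out of $x$. When invoked, it is told $a$, reads the current values of $x$ and its successors, and sets $\pi(x)$. It may remember all that it has read and may use private random bits, but it has no other information. Evaluation is still done by $T_x$.

A local rule is *correct* if, for every MDP with nonnegative payoffs, $V_0=0$, every $\pi_0$ and every fair schedule, almost surely $\pi_k$ is optimal for all large $k$. The operators $L_x^a$ form a correct local rule.

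**Theorem 2:** Fix any correct local rule.

(i) Under the hypotheses of Theorem 1, for every $\eta>0$ there is a fair schedule under which the policy changes at least $F_{n-1}(i)$ times with probability at least $1-\eta$.

(ii) Delete the chain from a fork, make $y$ absorbing, and set all payoffs to $1$. On this three-state MDP there is a fair schedule under which, almost surely, $\pi_k$ does not converge.

**Proof:** See Appendix B. After any stage, the values seen at $s$ could be the final values of another MDP. A correct rule must therefore adopt the leading action if the schedule waits long enough.

The next two theorems show that infinitely many changes are exceptional, and that Theorem 1 has the right kind of growth. Neither needs the condition $V_0\le V^*$.

**Theorem 3:** Fix $P$, $R$ and $V_0$, and suppose that distinct actions at the same state have distinct payoffs. For all but countably many $\gamma\in(0,1)$, the instance is tie-free and $N$ is finite. In particular, $\pi_k$ is then eventually constant under every schedule.

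**Theorem 4:** Suppose that an instance is tie-free, and that $\gamma,P,R,V_0$ are rational and are written as fractions using $\ell$ bits in total. Then

$$N\le F_{m+2}(8\ell+4).$$

**Corollary 2:** Fix a rational $\gamma\in(0,1)$. For all $m\ge7$ and $i\ge1$ there is a tie-free rational instance with $m$ state-action pairs, $V_0=0\le V^*$ and $\ell=O(m^2+i)$, for which $N\ge F_{m-5}(i)$.

**Proof:** These three results are proved in Appendix C. Every reachable value function is close to one produced by boundedly many single backups and exact solutions of subproblems. A tie at a point of the latter kind is an algebraic condition, and its absence gives a lower bound on the margin.

## 4 Discussion

The theorems limit how far the convergence result of [13] can be strengthened:

1. Convergence of the policy holds generically, with a bound that is uniform over schedules. By Corollary 2, no such bound is primitive recursive in the size of the input. With only seven states, the number of changes can be a tower of height proportional to the number of bits.
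2. The lower bound also applies to related algorithms. Before the final fair continuation, our schedule evaluates only states where $Q^V\ge V$, and no state reads $V(s)$. Theorem 1 therefore holds for the algorithm of Williams and Baird, whose initial condition is satisfied, and for asynchronous value iteration with a stored greedy policy.

The lower bound needs both an adversarial order and exact comparisons. On the MDPs of Corollary 1, alternating full sweeps with improvement at $s$ makes a number of changes bounded independently of $n$, because each sweep contracts the error by $\gamma$. A rule that ignores advantages below a fixed $\delta>0$ makes at most $2\Lambda|X|/\delta$ changes, by the proof of Lemma 1. Theorem 2 shows that any local remedy must, like this one, give up exact optimality on some MDP. We have not determined the exact level between $m-5$ and $m+2$.

## A. Proof of Theorem 1

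Until the last step, value functions are restricted to the chain. Call $V$ *consistent* if $V(j)\le Q^V(j)$ for all $j$. The function $V_0=0$ is consistent. On a consistent $V$, the operator $T_j$ sets $V(j)$ to $Q^V(j)$ and preserves consistency.

Write $V\leadsto_j V'$ if $V'$ is a limit of functions obtained from $V$ by finite sequences of $T_1,\dots,T_j$. The operators are continuous, so this relation is transitive and preserves consistency.

Let $S_jV$ be the function $W$ that agrees with $V$ on states above $j$ and satisfies $W(i)=Q^W(i)$ for $i\le j$. Let $S_0$ be the identity. If $V$ is consistent, repeated sweeps over $1,\dots,j$ increase to $S_jV$, so $V\leadsto_j S_jV$. Define the *deficit*

$$e_j(V)=(S_jV)(j)-V(j)\ge0.$$

It is unaffected by updates of states below $j$.

**Fact 1:** For $2\le j\le n$ there are constants $q>0$ and $\lambda\in[\mu,\gamma]$, depending on $j$ and the MDP, such that for every consistent $V$ the function $V'=T_jS_{j-2}V$ satisfies

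$$e_j(V')=\lambda e_j(V)+q\,e_{j-1}(V),\tag{1}$$

$$q\,e_{j-1}(V')\ge\mu\,e_j(V').\tag{2}$$

**Proof:** Hold the values above $j$ fixed. Then

$$V'(j)=\text{const}+qV(j-1)+\alpha V(j),\qquad (S_{j-1}V)(j-1)=\text{const}+hV(j).$$

Here $q$ and $\alpha$ are the discounted probabilities that the chain, started at $j$, is at $j-1$ and at $j$, respectively, at the first positive time it is outside $\{1,\dots,j-2\}$. Similarly, $h$ is the discounted probability that the chain, started at $j-1$, leaves $\{1,\dots,j-1\}$ at $j$. Hence

$$q\ge\gamma p,\qquad \alpha\ge 0,\qquad q+\alpha\le\gamma,\qquad \gamma p\le h\le1.$$

Put $\lambda=\alpha+qh\in[\mu,\gamma]$, and abbreviate $e_i=e_i(V)$.

The function $W=S_jV$ is fixed by both $T_jS_{j-2}$ and $S_{j-1}$. Therefore $W(j-1)-V(j-1)=he_j+e_{j-1}$, and

$$e_j(V')=q(he_j+e_{j-1})+\alpha e_j,$$

which is (1). Since $V'(j-1)=V(j-1)$, we also have $e_{j-1}(V')=e_{j-1}+h(e_j-e_j(V'))$. Substituting (1) gives

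$$q\,e_{j-1}(V')=(1-qh)\,q\,e_{j-1}+qh(1-\lambda)e_j.$$

Both $1-qh$ and $qh(1-\lambda)$ are at least $\mu$. The right side is thus at least $\mu(qe_{j-1}+\lambda e_j)$, which proves (2).
Q.E.D.

We next define functions that measure the attainable precision. Let $c>0$ satisfy $\mu^c=1-\mu$. For real $\beta$, put $f_1(\beta)=c$ and

$$\Psi_j(\beta)=\beta+f_j(\beta),\qquad
f_{j+1}(\beta)=\begin{cases}c&\text{if }\beta<1,\\[2pt] \max\big(c,\ \Psi_j^{(\lfloor\beta\rfloor-1)}(-1)\big)&\text{if }\beta\ge1.\end{cases}$$

By induction, $f_j(\beta)$ is at least $c$ and is nondecreasing in both $\beta$ and $j$.

**Lemma 3:** Let $1\le j\le n$, let $V$ be consistent, and let $\beta\ge0$ and $0<t\le\mu^\beta e_j(V)$. Then there is a $V'$ with $V\leadsto_jV'$ and

$$\big(1-\mu^{f_j(\beta)}\big)\,t\le e_j(V')\le t.$$

**Proof:** The operator $T_jS_{j-1}$ multiplies $e_j$ by a constant $\lambda\in[\mu,\gamma]$. For $j=1$ this constant is $\gamma P(1,1)$, and for $j\ge2$ the claim follows from (1).

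Let $r\ge0$ be least with $\lambda^re_j(V)\le t$. After $r$ applications of $T_jS_{j-1}$, the deficit lies in $[\mu t,t]$. As $\mu=1-\mu^c$, this proves the Lemma whenever $f_j(\beta)=c$, and in particular for $j=1$.

We proceed by induction on $j$, and may assume that $j\ge2$, $\beta\ge1$ and $f_j(\beta)>c$. Since $\mu^r\le\lambda^r\le\mu^\beta$, we have $r\ge\beta$. Put $\beta_k=\Psi_{j-1}^{(k-1)}(-1)\ge-1$. We construct $V^1,\dots,V^r$ with $V\leadsto_jV^k$, such that $E_k=e_j(V^k)$ is positive and

$$q\,e_{j-1}(V^k)\ge\mu E_k,\qquad t=\lambda^{r-k}E_k(1+\nu_k),\qquad 0\le\lambda\nu_k\le\mu^{\beta_k+1}.\tag{3}$$

The middle equation defines $\nu_k$.

Take $V^1=T_jS_{j-2}(S_{j-1}V)$, so that $E_1=\lambda e_j(V)$. The first part of (3) is (2). The choice of $r$ gives $1\le1+\nu_1<1/\lambda$, and hence the last part.

Suppose that (3) holds for some $k<r$. Set $t'=\lambda\nu_kE_k/q$. By (3),

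$$t'\le\mu^{\beta_k}e_{j-1}(V^k).$$

We claim that there is a $W$ with $V^k\leadsto_{j-1}W$ and

$$e_{j-1}(W)=\theta t',\qquad 1-\mu^{f_{j-1}(\beta_k)}\le\theta\le1.\tag{4}$$

There are three cases:

1. If $t'=0$, take $W=S_{j-1}V^k$ and $\theta=1$.
2. If $0<t'\le e_{j-1}(V^k)$, apply the induction hypothesis with exponent $\max(\beta_k,0)$.
3. If $t'>e_{j-1}(V^k)$, then $-1\le\beta_k<0$. Take $W=V^k$. Then $1>\theta\ge\mu^{-\beta_k}\ge\mu=1-\mu^c$, and $f_{j-1}(\beta_k)=c$.

Now let $V^{k+1}=T_jS_{j-2}W$. Since $e_j(W)=E_k$, equation (1) gives $E_{k+1}=\lambda E_k(1+\theta\nu_k)$. Hence

$$0\le\nu_{k+1}=\frac{(1-\theta)\nu_k}{1+\theta\nu_k}\le\mu^{f_{j-1}(\beta_k)}\,\nu_k.$$

Together with (2), this establishes (3) for $k+1$.

At $k=r$ we obtain $t=E_r(1+\nu_r)$ with $0\le\nu_r\le\mu^{\beta_r}$, because $\lambda\ge\mu$. Finally,

$$\beta_r\ge\Psi_{j-1}^{(\lfloor\beta\rfloor-1)}(-1)=f_j(\beta),$$

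so $V'=V^r$ has the required deficit.
Q.E.D.

**Lemma 4:** There is an integer $\kappa\ge4$, depending only on $\mu$, such that $f_j(\kappa i)\ge\kappa F_{j-1}(i)$ for all integers $j\ge3$ and $i\ge1$.

**Proof:** For $\beta\ge1$ we have $f_2(\beta)\ge(\beta-2)c-1$. Thus $\Psi_2(\beta)\ge\beta+c$ always, and $\Psi_2(\beta)\ge(1+c/2)\beta$ for large $\beta$. It follows that there are $\xi>1$ and $r_0$ with $\Psi_2^{(r)}(-1)\ge\xi^r$ for all $r\ge r_0$. Choose $\kappa\ge\max(4,r_0+2)$ with $\xi^{\kappa-2}\ge2\kappa$.

For $j=3$,

$$f_3(\kappa i)\ge\xi^{\kappa i-1}\ge(2\kappa)^i\ge\kappa F_2(i).$$

Assume the claim for some $j\ge3$. We have $\Psi_j^{(\kappa-2)}(-1)\ge\xi^{\kappa-2}\ge\kappa$ and $\kappa i-1\ge(\kappa-2)+i$. Therefore

$$f_{j+1}(\kappa i)\ge\Psi_j^{(\kappa i-1)}(-1)\ge\Psi_j^{(i)}(\kappa)\ge\kappa F_{j-1}^{(i)}(1)=\kappa F_j(i).$$

Q.E.D.

**Proof of Theorem 1:** Take $\tau=\mu^{\kappa+1}$. The chain is closed, so $e_n(V)=V^*(n)-V(n)$, and $e_n(V_0)\ge1$. If the chain is frozen at $V$, the limits in Lemma 2 satisfy

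$$\bar Q_a-\bar Q_b=\Delta-\omega\,e_n(V),\qquad \omega=\frac{\gamma^2P(y,n)}{1-\gamma P(y,y)}\ge\mu.$$

The target $t=\Delta/\omega$ is at most $\mu^{\kappa i}$. By Lemma 3, there is a $V'$ with $V_0\leadsto_nV'$ and

$$0\le\Delta-\omega\,e_n(V')\le\mu^{f_n(\kappa i)}\Delta<\mu^{f_n(\kappa i)}.$$

The last inequality is strict. So, by Lemma 4, some *finite* sequence of chain updates achieves

$$|\bar Q_a-\bar Q_b|\le\mu^{4F_{n-1}(i)}.$$

Follow this sequence with the $K=2F_{n-1}(i)$ stages of Lemma 2, and apply $L_s^a$ and $L_s^b$ after each stage. The policy changes at least $K-1\ge F_{n-1}(i)$ times. Then continue with any fair schedule.
Q.E.D.

## B. Proof of Theorem 2

The argument is one of indistinguishability, of the kind used by Gold [8].

For (i), take the chain updates and the $K$ stages of Appendix A. For (ii), we have $\bar Q_a=\bar Q_b$, and the proof of Lemma 2, with $p=1/2$, gives infinitely many stages. In that case put $\eta=1$.

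Call the strictly better action after stage $k$ its *leader*. A *block* invokes the rule at $s$ with $a$, invokes it with $b$, and applies $T_s$. We insert $r_k\ge1$ blocks after stage $k$. They do not affect the values of other states, because no transition enters $s$.

**Lemma 5:** Given $r_1,\dots,r_{k-1}$, there is an $r_k$ such that, after those $r_k$ blocks, $\pi(s)$ is the leader of stage $k$ with probability at least $1-\eta2^{-k}$.

**Proof:** Let $0=v_0\le v_1\le\dots\le v_t$ be the successive values of $y$ up to the end of stage $k$. They do not depend on the rule.

Build a second MDP with the same state $s$ and no chain. Make $y=y_1$ the head of a deterministic path $y_1\to\dots\to y_{t+1}$. The last state is absorbing with payoff $0$, and for $u\le t$ the payoff at $y_u$ is $(v_u-v_{u-1})/\gamma^{u-1}\ge0$. Treat $z$ in the same way.

In the schedule, replace the $u$th application of $T_y$ by updates of $y_u,y_{u-1},\dots,y_1$, in that order. This sets $V(y)=v_u$. Do likewise for $z$. After stage $k$, every state on the two paths has its optimal value, so the leader is the only optimal action at $s$ in the second MDP.

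Continue by repeating the block forever, interleaved with the operators of the other states, which now change nothing. This schedule is fair. By correctness, the probability that $\pi(s)$ is the leader after $r$ blocks tends to $1$ as $r\to\infty$. For the same random bits, the rule at $s$ makes identical observations in the two MDPs up to that point. A large enough $r$ therefore serves as $r_k$.
Q.E.D.

**Proof of Theorem 2:** In case (i), with probability at least $1-\eta$ the rule adopts all $K$ leaders, and these alternate. Extend the schedule fairly.

In case (ii), the Borel–Cantelli lemma shows that almost surely the rule adopts all but finitely many leaders. Every stage is nonempty, so the schedule is fair once we add the vacuous invocations at $y$ and $z$.
Q.E.D.

## C. Proofs of Theorems 3 and 4

Assume that some state has two actions, since otherwise $N=0$. Regard the $m$ operators $T_x^a$ as letters. For a word $w$, let $wV$ be the result of applying its letters in order.

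For a set $\Sigma$ of letters, let $S_\Sigma V$ be the solution $W$ of

$$W(x)=\max\Big(\{V(x)\}\cup\{Q^W(x,a):T_x^a\in\Sigma\}\Big).$$

The right side is a contraction in $W$, so the solution exists and is unique. All letters and all maps $S_\Sigma$ are nonexpansive and preserve $[-\Lambda,\Lambda]^X$. Choosing a maximizer in each coordinate gives

$$(I-\gamma P')W=v.\tag{5}$$

For each $x$, either row $x$ of $P'$ is zero and $v(x)=V(x)$, or it is $P^a(x,\cdot)$ and $v(x)=R^a(x)$ for some $a$.

A *round* of $\Sigma$ is a contiguous subword containing every letter of $\Sigma$.

**Fact 2:** If $w$ is a word over $\Sigma$ with $r$ disjoint rounds, and $\|V\|\le\Lambda$, then $\|wV-S_\Sigma V\|\le2\Lambda\gamma^r$.

**Proof:** This is the usual contraction argument [1, 13]. Let $W=S_\Sigma V$. The iterates are nondecreasing and stay between $V$ and $W$. If $W(x)=V(x)$, the error at $x$ is always zero. Otherwise $W(x)=Q^W(x,a)$ for some $T_x^a\in\Sigma$. Once that letter is applied in a round, the error at $x$ is at most $\gamma$ times the largest error at the start of the round.
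Q.E.D.

A *template* of length $t$ is a composition of $t$ maps, each a letter or some $S_\Sigma$. Its *value* is its image of $V_0$. By Fact 2, every such value belongs to $\mathcal E$. Let $g_t$ be the least margin among the values of the finitely many templates of length at most $t$, including the empty template.

The next Lemma uses the decomposition of words associated with Higman's ordering [9], and the standard counting of controlled descending sequences (see Figueira et al. [7]).

**Lemma 6:** Suppose that $g_t>0$ for all $t$. For $t\ge1$, choose positive integers $\rho(t)$ with $8\Lambda t\gamma^{\rho(t)}\le g_t$, and a nondecreasing integer function $H_0$ with $H_0(t)\ge t+2\rho(t)$. Define

$$H_{j+1}(t)=H_j^{(2t+1)}(t),\qquad t^*=H_m(1).$$

Then every $V\in\mathcal E$ has margin at least $g_{t^*}/2$.

**Proof:** The margin is $2$-Lipschitz in $V$, so it suffices to consider $wV_0$ for a nonempty word $w$.

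We maintain a division of $w$ into nonempty labeled pieces. A piece is either a single letter, labeled by itself, or a word over some $\Sigma$, labeled $S_\Sigma$ and said to have *rank* $|\Sigma|$. We start with one piece, of rank $m$.

Suppose there are $t$ pieces, and a piece labeled $S_\Sigma$ has fewer than $\rho(t)$ disjoint rounds. Read it from the left, cutting whenever a round is completed. This writes it as

$$u_1\sigma_1\cdots u_r\sigma_r\,u_{r+1},\qquad r<\rho(t),$$

where each $\sigma_i$ is a letter and each $u_i$ omits a letter of $\Sigma$. *Split* the piece into these parts, discarding empty ones. Label each $\sigma_i$ by itself, and each $u_i$ by $S_{\Sigma_i}$, where $\Sigma_i$ is its set of letters. There are now at most $H_0(t)$ pieces. Each split replaces one piece by letters and finitely many pieces of lower rank, so splitting eventually stops.

We claim that any sequence of splits of rank at most $j$ takes at most $t$ pieces to at most $H_j(t)$ pieces. For $j=0$ there are no splits. Splits of rank at most $j+1$ create no piece of rank $j+1$. A sequence of them therefore consists of at most $t$ splits of rank $j+1$ and at most $t+1$ runs of splits of lower rank. Each of these segments takes a count of at most $t'$ to a count of at most $H_j(t')$. This proves the claim by induction.

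The process thus ends with $t\le t^*$ pieces, and every piece labeled by some $S_\Sigma$ has $\rho(t)$ disjoint rounds. Replace the pieces by their labels, one at a time. By Fact 2 and nonexpansiveness, $wV_0$ is within $2\Lambda t\gamma^{\rho(t)}\le g_t/4$ of the value of a template of length $t$. Its margin is therefore at least $g_t/2\ge g_{t^*}/2$.
Q.E.D.

**Proof of Theorem 3:** Let $\mathbb F$ be the countable field generated by the entries of $P$, $R$ and $V_0$. All but countably many $\gamma$ are transcendental over $\mathbb F$. For such a $\gamma$, let $\mathcal O$ be the ring of numbers $\phi(\gamma)/\psi(\gamma)$, where $\phi$ and $\psi$ are polynomials over $\mathbb F$ and $\psi(0)\ne0$. Sending such a number to $\phi(0)/\psi(0)$ is a well-defined ring homomorphism.

Letters preserve $\mathcal O^X$. So do the maps $S_\Sigma$, by Cramer's rule applied to (5), because $\det(I-\gamma P')$ is a polynomial in $\gamma$ with constant term $1$. Hence every template value $V$ lies in $\mathcal O^X$.

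For $a\neq b$, the homomorphism sends $Q^V(x,a)-Q^V(x,b)$ to $R^a(x)-R^b(x)\ne0$. Thus $g_t>0$ for every $t$, and Lemmas 6 and 1 complete the proof.
Q.E.D.

**Fact 3:** Let $d$ be a common denominator of the entries of $\gamma P$, $R$ and $V_0$. The value of a template of length $t$ has a common denominator that is a product of $d$ and $t$ positive integers, each at most $(2d)^{|X|}$.

**Proof:** A letter multiplies a common denominator by $d$. By (5), a map $S_\Sigma$ multiplies it by the absolute determinant of the nonsingular integer matrix $d(I-\gamma P')$. The absolute row sums of this matrix are at most $2d$.
Q.E.D.

**Proof of Theorem 4:** Take $d\le2^\ell$ to be the product of all denominators in the input. We have $|X|\le\ell$, $\Lambda\le2^{2\ell}$ and $\gamma^{2^\ell}\le1/2$. The instance is tie-free, so Fact 3 gives, for $t\ge1$,

$$g_t\ge d^{-2}(2d)^{-|X|t}\ge2^{-4\ell^2t}.$$

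In Lemma 6 we may therefore take $\rho(t)=10\ell^22^\ell t$ and $H_0(t)=Ct$, with $C=2^{8\ell}$. Lemma 1 then gives

$$N\le4\Lambda|X|/g_{t^*}\le2^{Ct^*}.$$

We claim that $C\,H_j(t)\le F_{j+2}(Ct)$ for all $j\ge0$ and $t\ge1$. For $j=0$, this follows from $C^2t\le(Ct)^2\le2^{Ct}$. For the inductive step, observe that

$$Ct\le2^{Ct-2t-1}\le F_{j+2}^{(Ct-2t-1)}(1).$$

Consequently,

$$C\,H_{j+1}(t)\le F_{j+2}^{(2t+1)}(Ct)\le F_{j+2}^{(Ct)}(1)=F_{j+3}(Ct).$$

Since $t^*=H_{m-1}^{(3)}(1)$, the claim gives $Ct^*\le F_{m+1}^{(3)}(C)$. Also $C\le F_{m+1}^{(8\ell)}(1)$. Hence

$$N\le F_{m+1}^{(4)}(C)\le F_{m+2}(8\ell+4).$$

Q.E.D.

**Proof of Corollary 2:** Put $n=m-4$. Take the $(n,1/2)$-fork whose chain is the simple random walk on a path, with self-loops of probability $1/2$ at both ends. Let $d$ be twice the denominator of $\gamma$. By Bertrand's postulate, there is a prime

$$\varpi>\max\big(\tau^{-i},\ (2d)^{n+2}\big)$$

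with $O(n+i)$ bits. Set $R^a(s)=1+1/\varpi$ and all other payoffs to $1$. Then $\ell=O(m^2+i)$ and $\Delta=1/\varpi\le\tau^i$. Theorem 1 gives $N\ge F_{m-5}(i)$.

No transition enters $s$. On the other states, every template value is therefore a template value of the MDP with $s$ removed. By Fact 3, the denominators of $V(y)$ and $V(z)$ are not divisible by $\varpi$, and neither is the denominator of $\gamma$. Hence

$$Q^V(s,a)-Q^V(s,b)=1/\varpi+\gamma\big(V(y)-V(z)\big)\ne0.$$

So $g_t>0$ for all $t$, and the instance is tie-free by Lemma 6.
Q.E.D.

[^1]: Theorem 1 of [13] asserts that $\pi_k$ converges, but its proof takes the existence of the limit for granted. Theorem 2(ii) shows that the limit can fail to exist when there are several optimal policies. The statement given here is unaffected: $Q^{V_k}(x,\pi_k(x))$ is nondecreasing, and fairness forces its limit to be $V^*(x)$.

[^2]: To obtain a common action set, as in [13], give each single-action state a second action with the same transitions and a smaller payoff, and let $\pi_0$ avoid it. ASPI never selects such an action.
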